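# NEST: A Nested Ekeland Sampling Method with Near-Optimal Sample Complexity for Nonconvex Constrained Stochastic DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to locate a stationary point of a constrained stochastic problem whose random part is nonconvex and nonsmooth, such as a difference-of-convex (DC) loss with a random concave component. The known dimension-free guarantees use $O(\varepsilon^{-4})$ samples and reach only relaxed forms of criticality. We show that $\tilde O(\varepsilon^{-2})$ samples suffice for Lipschitz losses of linear scores and of norm-bounded deep ReLU networks, in any dimension and at any width. The output lies within $\delta$ of an exactly feasible $\varepsilon$-B-stationary point, at a cost polylogarithmic in $1/\delta$. The regularizer and the closed feasible set are arbitrary, and no constraint qualification is needed. The rate is optimal up to logarithms, whereas sample average approximation can need $\Omega(\varepsilon^{-4})$ samples. For unstructured Lipschitz losses in dimension $d$, the optimal rate is $\tilde\Theta(d\varepsilon^{-2})$. Our estimator, **NEST**, solves logarithmically many empirical problems globally. For linear scores we also give a polynomial-time method, **SpeRe**, that finds a nearly $\varepsilon$-KKT point from $\tilde O(\varepsilon^{-3})$ samples.

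## 1 Introduction

We consider constrained stochastic problems of the form

$$\min_{x\in\mathbb R^d}\ F(x)=\mathbb E[\ell(x,\xi)]+r(x)\qquad\text{s.t.}\quad x\in X. \tag{P}$$

The closed set $X$ and the lower semicontinuous regularizer $r$ are known. The law of $\xi$ is accessible only through independent samples. The main case of interest has nonconvex constraints $X=\{x:c(x)=0\}$, a DC regularizer $r=r^+-r^-$, and a nonsmooth DC loss $\ell=\ell^+-\ell^-$.

For mean-square smooth $\ell$, the MoSSP method of Li, Cui and Wang (2026) finds an approximate KKT point with $O(\varepsilon^{-3})$ samples. They leave open the case of a random concave component, naming positive-unlabeled (PU) learning and partial AUC maximization as examples. In that case subgradients are discontinuous and the usual variance reduction does not apply. We show that, for these models, nonsmoothness nevertheless has only a logarithmic statistical cost.

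### 1.1 Motivating Examples

We say that $\ell$ is a *loss of linear scores* if there are matrices $A_\xi$ with

$$|\ell(x,\xi)-\ell(y,\xi)|\le\|A_\xi(x-y)\|_2,\qquad \|A_\xi\|_F\le G. \tag{S}$$

**PU learning.** Let $\xi=(a^+,a^u)$ consist of a positive and an unlabeled example in the unit ball. With class prior $\pi$, the unbiased hinge loss is

$$\ell(x,\xi)=\pi(1-\langle a^+,x\rangle)_++(1+\langle a^u,x\rangle)_+-\pi(1+\langle a^+,x\rangle)_+ .$$

It satisfies (S) with an absolute constant $G$. So do the logistic, ramp and capped absolute losses.

**Partial AUC** (Yao et al., 2022). Let $\xi$ contain one positive example and $M$ negative examples in the unit ball. Let $T_k$ be the sum of the $k$ largest values among $(1-\langle x,a^+-a_j^-\rangle)_+$. The loss for false positive rates in $[\alpha,\beta]$ is $(T_{\beta M}-T_{\alpha M})/((\beta-\alpha)M)$. Since $T_k$ is $\sqrt k$-Lipschitz in these values, each convex component satisfies (S) with $G=2\sqrt\beta/(\beta-\alpha)$.

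**DNN training under resource budgets.** Let $x=(W_1,\dots,W_L)$, let $\sigma$ be the ReLU, and let

$$\ell(x,\xi)=\varphi_\xi\big(W_L\sigma(W_{L-1}\cdots\sigma(W_1a))\big),\qquad X\subseteq\{x:\|W_l\|_F\le B\ \text{for all }l\}. \tag{N}$$

Here $\|a\|_2\le1$ and $\varphi_\xi:\mathbb R\to\mathbb R$ is 1-Lipschitz. Energy, sparsity and rank budgets can all be included in $X$.

### 1.2 Related Work

Sun and Sun (2023) analyzed difference-of-Moreau-envelopes (DME) smoothing for DC programs. Using it, Hu et al. (2024) obtained $O(\varepsilon^{-4})$ samples for unconstrained nonsmooth stochastic DC problems. Their criterion, like that of MoSSP, evaluates the two subdifferentials at different points. For Lipschitz losses, Cutkosky et al. (2023) reach Goldstein stationarity with $O(\delta^{-1}\varepsilon^{-3})$ samples. Getting close to a point with an actually small subgradient is intractable with local oracles (Kornowski and Shamir, 2022).

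A second line of work transfers stationarity from the empirical risk to the population risk. Foster et al. (2018) obtain the dimension-free rate $\varepsilon^{-2}$ for smooth generalized linear models. They also show that dimension-free uniform convergence of gradients fails for a single ReLU. For weakly convex generalized linear models, the graphical convergence of Davis and Drusvyatskiy (2022) gives $\varepsilon^{-4}$. Ruan (2024) obtains sharper, dimension-dependent rates for convex-composite losses. For convex losses, Foster et al. (2019) reach $\tilde O(\varepsilon^{-2})$ by recursive regularization.

Our contributions are as follows.

▶ **Near-optimal sample complexity.** NEST attains $\tilde O(\varepsilon^{-2})$ under (S) or (N), and $\tilde O(d\varepsilon^{-2})$ for all Lipschitz losses. It extends to expectation constraints.

▶ **A polynomial-time improvement.** Under (S), SpeRe matches the sample rate of MoSSP up to logarithms, with both DC components random and nonsmooth.

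▶ **Lower bounds.** Both rates of NEST are optimal up to logarithms, and sample average approximation (SAA) can be quadratically worse.

**Table 1.** Sample complexity with $\delta=\varepsilon$. The first three methods do not assume (S).

| Method | Loss | Feasible set | Guarantee | Samples | Poly. time |
|---|---|---|---|---|---|
| MoSSP-R (Li et al.) | mean-square smooth | nonconvex | two-point KKT | $O(\varepsilon^{-3})$ | yes |
| SMAG (Hu et al.) | nonsmooth DC | $\mathbb R^d$ | two-point critical | $O(\varepsilon^{-4})$ | yes |
| Cutkosky et al. | Lipschitz | $\mathbb R^d$ | Goldstein | $O(\varepsilon^{-4})$ | yes |
| **SpeRe** | nonsmooth DC, (S) | nonconvex | two-point KKT | $\tilde O(\varepsilon^{-3})$ | yes |
| **NEST** | (S) or (N) | any closed set | B-stationary | $\tilde\Theta(\varepsilon^{-2})$ | no |
| **NEST** | Lipschitz | any closed set | B-stationary | $\tilde\Theta(d\varepsilon^{-2})$ | no |

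## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean unless stated otherwise. Definition 2.1, Assumptions 2.1–2.2 and Theorems 3.1–3.2 allow any norm. We write $P$ for expectation over $\xi$, $P_N$ for the average over $N$ samples, and $\ell_x=\ell(x,\cdot)$. Set $X(a,\rho)=\{x\in X:\|x-a\|\le\rho\}$. The matrix $\nabla c$ is the transposed Jacobian. All selections are taken to be measurable.

### 2.1 Approximate Solutions

**Definition 2.1.** A point $x^*\in X$ with $F(x^*)<\infty$ is *$\varepsilon$-B-stationary* if

$$\liminf_{x\to x^*,\ x\in X\setminus\{x^*\}}\frac{F(x)-F(x^*)}{\|x-x^*\|}\ge-\varepsilon .$$

It is an *$\varepsilon$-Ekeland point* if $F(x)\ge F(x^*)-\varepsilon\|x-x^*\|$ for all $x\in X$.

Every $\varepsilon$-Ekeland point is $\varepsilon$-B-stationary. For DC objectives and $\varepsilon=0$, B-stationarity is the notion of Pang et al. (2017). Neither definition depends on a DC decomposition.

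**Definition 2.2.** Let $F=\phi-g$, with $\phi$ weakly convex and $g$ convex, both real-valued. Let $X=\{c=0\}$ with $c$ continuously differentiable. A point $\bar x$ is a *nearly $\varepsilon$-KKT point* if there are $x,y,\lambda,u$ with

$$c(x)=0,\qquad u\in\partial\phi(x)+\nabla c(x)\lambda-\partial g(y),\qquad \max\{\|u\|,\|\bar x-x\|,\|\bar x-y\|\}\le\varepsilon .$$

An Ekeland point satisfies these conditions with $y=x$, for every subgradient of $g$.

**Proposition 2.1.** In the setting of Definition 2.2, let $x^*$ be an $\varepsilon$-Ekeland point. Suppose $\operatorname{dist}(x,X)\le M\|c(x)\|$ near $x^*$ for some $M$. Then for every $v\in\partial g(x^*)$ there is $\lambda$ with $\operatorname{dist}(v,\partial\phi(x^*)+\nabla c(x^*)\lambda)\le\varepsilon$.

### 2.2 Main Assumptions

**Assumption 2.1.** Each $\ell(\cdot,\xi)$ is $G$-Lipschitz on $X$, and each $\ell_x$ is integrable. We are given $x^0\in X$ and $\Delta<\infty$ with $F(x^0)-\inf_XF\le\Delta$.

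**Assumption 2.2 (anchored deviation).** There is $\kappa$ such that, for all $a\in X$, $\rho>0$ and $N\ge1$,

$$\mathbb E\sup_{x\in X(a,\rho)}|(P_N-P)(\ell_x-\ell_a)|\le\kappa\rho/\sqrt N .$$

This assumption concerns function values only. What matters is that the bound is linear in $\rho$ around every fixed anchor $a$.

**Proposition 2.2.** Assumption 2.2 holds in the following cases, where $C$ is an absolute constant.

1. Under (S), with $\kappa=6G$.
2. Under (N), with $\kappa=7LB^{L-1}$. In this case $G=\sqrt L\,B^{L-1}$.
3. For every loss that is $G$-Lipschitz in the Euclidean norm, with $\kappa=CG\sqrt d$. If $\|\cdot\|$ is the $\ell_1$ norm, one can take $\kappa=CG\sqrt{\ln(2d)}$.

## 3 Sample-Efficient Algorithms

### 3.1 Algorithmic Framework

One empirical minimization gives objective error of order $N^{-1/2}$. Ekeland's principle turns error $\varepsilon\delta$ into a nearby stationary point, so this route costs $(\varepsilon\delta)^{-2}$ samples.

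We instead keep the accuracy of *slopes* fixed and shrink the region on which values are compared. The iterates maintain

$$F(x)\ge F(x^k)-k\gamma\|x-x^k\|-\gamma\rho_k\qquad\text{for all }x\in X. \tag{3.1}$$

If we penalize the distance to $x^k$ with slope $(k+1)\gamma$, then by (3.1) no point outside $X(x^k,\rho_k)$ improves on $x^k$. Inside that set, a fresh batch estimates increments of $F$ with error proportional to $\rho_k$. A batch of fixed size therefore halves the radius.

### 3.2 NEST: Nested Ekeland Sampling with Trust Regions

Given $\varepsilon,\delta>0$ with $\varepsilon\delta\le\Delta$, and $p\in(0,1)$, set

$$K=\Big\lceil\log_2\frac{2\Delta}{\varepsilon\delta}\Big\rceil,\quad \gamma=\frac{\varepsilon}{2K},\quad \eta=\frac{\gamma}{10},\quad \rho_k=\frac{\Delta}{2^k\gamma},\quad N=\Big\lceil\frac{(\kappa+G\sqrt{2\ln(K/p)})^2}{\eta^2}\Big\rceil. \tag{3.2}$$

> **Algorithm 1 (NEST).** For $k=0,\dots,K-1$:
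> 1. Draw $N$ fresh samples and set $\hat F_k(x)=P_N\ell_x+r(x)$.
> 2. Let $x^{k+1}$ minimize $\hat F_k(x)+(k+1)\gamma\|x-x^k\|$ over $X(x^k,\rho_k)$, up to additive error $\eta\rho_k$.
>
> Output $x^K$.

**Theorem 3.1.** Suppose Assumptions 2.1–2.2 hold. With probability at least $1-p$, there is an $\varepsilon$-Ekeland point $x^*$ of (P) with $\|x^K-x^*\|\le\delta$. The number of samples is

$$KN=O\Big(K+\frac{\kappa^2+G^2\ln(K/p)}{\varepsilon^2}\,K^3\Big).$$

Combining this with Proposition 2.2 gives the main result.

**Corollary 3.1.** Up to logarithmic factors, NEST finds a point within $\delta$ of an $\varepsilon$-B-stationary point using

- $G^2\varepsilon^{-2}$ samples under (S);
- $L^2B^{2L-2}\varepsilon^{-2}$ samples under (N), at any width and input dimension;
- $dG^2\varepsilon^{-2}$ samples for any $G$-Lipschitz loss, or $G^2\varepsilon^{-2}\ln(2d)$ when slopes are measured in $\ell_1$.

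**Remark 3.1.** Suppose $X=\mathbb R^d$ and the population objective has an $H$-Lipschitz gradient. Taking $\delta=\varepsilon/H$ gives $\|\nabla F(x^K)\|\le2\varepsilon$, and $H$ enters only through logarithms.

**Remark 3.2.** Step 2 is a global solve. Some intractable step is unavoidable for this guarantee, because locating an approximately B-stationary point is NP-hard even when the distribution is known (Proposition 4.2).

NEST also handles $m$ additional constraints $\psi(x)=\mathbb E[\psi(x,\xi)]=0$. Samples determine such constraints only up to a small shift, and the guarantee allows for exactly that shift.

**Theorem 3.2.** Suppose Assumptions 2.1–2.2 hold and $X$ has diameter at most $D$. Suppose each component of $\psi(\cdot,\xi)$ is $G$-Lipschitz, satisfies Assumption 2.2, and is bounded by $GD$ in absolute value at $x^0$. Fix $\tau>0$. A variant of NEST uses $\tilde O((1+\tau)^2(\kappa^2+G^2)\varepsilon^{-2})$ samples and, with probability at least $1-p$, returns a point within $\delta$ of an $\varepsilon$-Ekeland point $x^*$ of

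$$F+\tau\|\psi-b\|_\infty\qquad\text{for some }b\text{ with }\|b\|_\infty\le\varepsilon D/10 .$$

Moreover, $\psi(x^*)=b$ whenever $F$ is $G'$-Lipschitz on $X$, the error bound $\nu\operatorname{dist}(x,X\cap\{\psi=b\})\le\|\psi(x)-b\|_\infty$ holds on $X$, and $\tau\nu>G'+\varepsilon$.

### 3.3 SpeRe: Spectral Reuse of Samples

For the two-point criterion of Definition 2.2, global solves can be avoided.

**Assumption 3.1.** Let $G\ge1$, $X=\{c=0\}$, $\phi=P\ell^++r^+$ and $g=P\ell^-+r^-$.

1. The functions $\ell^+(\cdot,\xi)$ and $r^+$ are $H$-weakly convex. The functions $\ell^-(\cdot,\xi)$ and $r^-$ are convex. Subgradients of all four are available.
2. Both $\ell^\pm$ satisfy (S) on $\mathbb R^d$ with a common, observed matrix $A_\xi$. Both $r^\pm$ are $G$-Lipschitz.
3. The Jacobian of $c$ is $H$-Lipschitz and bounded by $G$. Whenever $\|c(x)\|\le1$, we have $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|$.
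4. The point $x^0$ is feasible, and $F(x^0)-\inf_{\mathbb R^d}F\le\Delta$.

Noise protects reused data from overfitting, but isotropic noise has a cost that grows with the dimension. We therefore split the feature covariance into spectral bands and give each band its own data. A band with many directions leaks more information about its data. It also has smaller variance in each direction, and the two effects cancel.

Rescale so that $G=1$, and fix an integer $J\ge1$. Compute $\hat\Sigma=P_{N_0}A_\xi^\top A_\xi$ from $N_0=\lceil18\cdot2^J\ln(800\cdot2^J)\rceil$ samples. For $0\le j<J$, let $\Pi_j$ project onto the eigenspaces of $\hat\Sigma$ with eigenvalues in $(2^{-j-1},2^{-j}]$. Draw independent sets $S_0,\dots,S_{J-1}$ of $N$ samples each.

Call a map $q:\xi\mapsto q(\xi)\in\mathbb R^d$ *admissible* if $|\langle q(\xi),u\rangle|\le\|A_\xi u\|$ for all $u$. By (S), subgradients of $\ell^\pm$ at any point are admissible. The $t$-th query $q_t$ is answered by

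$$Y_t=\sum_{j<J}\Pi_j\Big(\frac1N\sum_{\xi\in S_j}q_t(\xi)+2^{-j/2}\zeta_{t,j}\Big), \tag{3.3}$$

where the $\zeta_{t,j}$ are fresh standard Gaussian vectors.

**Lemma 3.1.** With probability at least $0.99$ over $\hat\Sigma$, the following holds conditionally on $\hat\Sigma$. Let $q_1,\dots,q_T$ be admissible, each determined by the earlier answers, and let $4T2^J\le N^2$. Then $\mathbb E\|Y_t\|^2\le3J$, and the bias $b_t=\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}]-Pq_t$ satisfies

$$\mathbb E\|b_t\|^2\le24JT/N^2+3\cdot2^{-J}.$$

We use this oracle in a DME iteration on the exact penalty $\Phi=\phi+\tau\|c\|$. Set

$$\Delta'=\Delta+2G^2,\quad \tau=\max\Big\{60\Delta',\frac{4G+1}{\nu}\Big\},\quad \omega=\max\{1,(2+\tau)H\},\quad \mu=\frac1{2\omega},\quad \Lambda=(2+\tau)G .$$

> **Algorithm 2 (SpeRe).** Set $z^0=x^0$. For $k=0,\dots,K-1$:
> 1. Approximate $\operatorname{prox}_{\mu\Phi}(z^k)$ by $\bar x^k$ and $\operatorname{prox}_{\mu g}(z^k)$ by $\bar y^k$. For each, start at $z^k$ and take $n$ subgradient steps of size $2/(\omega(t+1))$, $t=1,\dots,n$. Project onto the ball of radius $\mu\Lambda$ around $z^k$, and use (3.3) for the random part.
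> 2. Set $z^{k+1}=z^k-\frac14(\bar y^k-\bar x^k)$.
>
> Output $\bar x^R$, with $R$ uniform on $\{0,\dots,K-1\}$.

**Theorem 3.3.** Suppose Assumption 3.1 holds and $0<\varepsilon\le1/2$. With suitable $2^J=\Theta(\varepsilon^{-2})$, $K=\Theta(\varepsilon^{-2})$, $n=\Theta(J\varepsilon^{-2})$ and $N=\Theta(J\varepsilon^{-3})$, SpeRe returns a nearly $\varepsilon$-KKT point with probability at least $0.9$. It uses $O(\varepsilon^{-3}\ln^2(1/\varepsilon))$ samples and $\tilde O(\varepsilon^{-7})$ subgradient evaluations. The constants depend only on $G,H,\nu,\Delta$.

## 4 Lower Bounds

**Theorem 4.1.** Consider estimators that, with probability at least $2/3$, return a point within $\delta\le1/20$ of an $\varepsilon$-B-stationary point.

1. For $\varepsilon\le G/4$, they need $G^2/(72\varepsilon^2)$ samples on some one-dimensional instance with a linear $G$-Lipschitz loss.
2. For $\varepsilon\le1/100$ and all sufficiently large $d$, they need $\Omega(d\varepsilon^{-2})$ samples on some instance with a concave 1-Lipschitz loss and convex $r$ and $X$.

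**Proposition 4.1 (SAA is suboptimal).** For every $N\ge625$ there is an instance satisfying (S) with $G=\sqrt2$ for which the following holds with probability at least $0.9$. If $\varepsilon+\delta\le N^{-1/4}/4$, then no global minimizer of $P_N\ell_x+r(x)$ on $X$ lies within $\delta$ of an $\varepsilon$-B-stationary point.

**Proposition 4.2.** For known, finitely supported distributions satisfying (S), finding a point within $1/3$ of an $\varepsilon$-B-stationary point is NP-hard at inverse-polynomial $\varepsilon$.

## 5 Conclusion and Discussion

For linear scores and norm-bounded ReLU networks, locating a B-stationary point takes the same number of samples as estimating a mean, up to logarithms. Nonsmoothness, a random concave component and nonconvex constraints do not change the exponent.

Two questions remain. For two-point criticality under (S), we do not know whether a polynomial-time method can improve on $\tilde O(\varepsilon^{-3})$ samples. We also do not know the optimal power of $\log(1/\delta)$ in Theorem 3.1.

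## References

- Ahmadi, A. A. and Zhang, J. (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*
- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *COLT*.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Cutkosky, A., Mehta, H. and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Daniely, A. and Granot, E. (2024). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*.
- Davis, D. and Drusvyatskiy, D. (2022). Graphical convergence of subgradients in nonconvex optimization and learning. *Math. Oper. Res.*
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
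- Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.*
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Foster, D. J., Sekhari, A. and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*.
- Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K. and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- Hu, Q., Qi, Q., Lu, Z. and Yang, T. (2024). Single-loop stochastic algorithms for difference of max-structured weakly convex functions. arXiv:2405.18577.
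- Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *JMLR*.
- Li, L., Cui, C. and Wang, X. (2026). MoSSP: A momentum-based single-loop stochastic penalty method for nonconvex constrained DC-regularized optimization. arXiv:2605.29635.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*.
- Pang, J.-S., Razaviyayn, M. and Alvarado, A. (2017). Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*
- Ruan, F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. Preprint.
- Shenfeld, M. and Ligett, K. (2023). Generalization in the face of adaptivity: A Bayesian perspective. *NeurIPS*.
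- Sun, K. and Sun, X. A. (2023). Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS J. Optim.*
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yao, Y., Lin, Q. and Yang, T. (2022). Large-scale optimization of partial AUC in a range of false positive rates. *NeurIPS*.

## Appendix A. More Related Work

The invariant (3.1) comes from Ekeland (1974). Shrinking a region while slowly increasing an allowed slope also underlies the deterministic trapping methods of Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). The closest statistical procedure is recursive regularization (Allen-Zhu, 2018; Foster et al., 2019), whose analysis uses convexity.

The network bound uses the peeling lemma of Golowich et al. (2018). Bounds relative to a reference network were studied by Magen and Shamir (2023) and Daniely and Granot (2024).

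Reusing data through added noise is due to Dwork et al. (2015). Bounding the resulting bias by a covariance with a likelihood ratio follows Shenfeld and Ligett (2023). Lemma 3.1 adds the use of separate data for separate spectral bands. The outer update of SpeRe is the DME step of Sun and Sun (2023), also used by SMAG and MoSSP.

Theorem 4.1(2) adapts a construction of Feldman (2016). Proposition 4.2 follows the homogeneity idea of Ahmadi and Zhang (2022).

## Appendix B. Preliminaries

### B.1 Standard Inequalities

Below, $s_i$ and $s_{ik}$ are independent uniform signs.

**(T1) Vector contraction** (Maurer, 2016). If $|u_i(x)-u_i(y)|\le\|w_i(x)-w_i(y)\|_2$ for all $x,y$, then

$$\mathbb E\sup_x\sum_is_iu_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,k}s_{ik}w_i(x)_k .$$

**(T2) Contraction with an offset** (Meir and Zhang, 2003). Define $\mathcal R(u;\pi)=\mathbb E\sup_x[\sum_is_iu_i(x)-\pi(x)]$. If $|u_i'(x)-u_i'(y)|\le|u_i(x)-u_i(y)|$ for all $i,x,y$, then $\mathcal R(u';\pi)\le\mathcal R(u;\pi)$.

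**(T3) Peeling** (Golowich et al., 2018, Lemma 1). Let $\chi\ge0$ be convex and nondecreasing, and let $\mathcal H$ be a class of vector-valued maps. Then

$$\mathbb E\sup_{h\in\mathcal H,\ \|W\|_F\le B}\chi\Big(\Big\|\sum_is_i\sigma(Wh(a_i))\Big\|\Big)\le2\,\mathbb E\sup_{h\in\mathcal H}\chi\Big(B\Big\|\sum_is_ih(a_i)\Big\|\Big).$$

**(T4) Talagrand's comparison** (Vershynin, 2018, Corollary 8.6.3). Suppose a centered process satisfies $\|Z_x-Z_y\|_{\psi_2}\le M\|x-y\|_2$ on $T\subset\mathbb R^d$. Then $\mathbb E\sup_TZ_x\le CM\,\mathbb E\sup_T\langle\zeta,x\rangle$, where $\zeta$ is standard Gaussian.

**(T5) Intrinsic matrix Bernstein** (Tropp, 2015, Theorem 7.7.1). Let $Z_i$ be independent centered symmetric matrices with $\lambda_{\max}(Z_i)\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+b/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

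### B.2 Proof of Proposition 2.1

Fix $v\in\partial g(x^*)$. By convexity of $g$, the point $x^*$ minimizes $\phi-\langle v,\cdot\rangle+\varepsilon\|\cdot-x^*\|$ on $X$. This function is locally Lipschitz. By exact penalization (Clarke, 1983, Proposition 2.4.3) and the error bound, $x^*$ becomes an unconstrained local minimizer after adding a large multiple of $\|c\|$. The sum and chain rules give the claim. ∎

## Appendix C. Proofs of Complexity Analysis

### C.1 One Round of NEST

**Lemma C.1.** Suppose (3.1) holds at step $k$, and that

$$|\hat F_k(x)-\hat F_k(x^k)-F(x)+F(x^k)|\le\eta\rho_k\quad\text{on }X(x^k,\rho_k)\cap\operatorname{dom}r. \tag{C.1}$$

Then, for all $x\in X$,

$$F(x)\ge F(x^{k+1})-(k+1)\gamma\|x-x^{k+1}\|-3\eta\rho_k .$$

*Proof.* Put $Q(x)=F(x)+(k+1)\gamma\|x-x^k\|$. By (C.1) and Step 2, $Q(x^{k+1})\le Q(x)+3\eta\rho_k$ for all $x\in X(x^k,\rho_k)$. In particular this holds for $x=x^k$.

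For $x\in X$ outside that set, (3.1) gives

$$Q(x)\ge F(x^k)+\gamma(\|x-x^k\|-\rho_k)\ge Q(x^k).$$

Hence $Q(x^{k+1})\le Q(x)+3\eta\rho_k$ on all of $X$. It remains to use $\|x-x^k\|-\|x^{k+1}-x^k\|\le\|x-x^{k+1}\|$. ∎

### C.2 Proof of Theorem 3.1

Condition on $x^k$, which is independent of the batch drawn in round $k$. Changing one sample changes the supremum in Assumption 2.2 by at most $2G\rho_k/N$. By McDiarmid's inequality and (3.2), (C.1) fails with probability at most $p/K$. So it holds in every round with probability at least $1-p$.

Inequality (3.1) holds for $k=0$ because $\gamma\rho_0=\Delta$. Since $3\eta\rho_k\le5\eta\rho_k=\gamma\rho_{k+1}$, Lemma C.1 propagates it. At $k=K$ we obtain

$$F(x)\ge F(x^K)-\tfrac\varepsilon2\|x-x^K\|-\tfrac{\varepsilon\delta}2\qquad\text{for all }x\in X. \tag{C.2}$$

Thus $F+\varepsilon\|\cdot-x^K\|$ is coercive and lower semicontinuous on $X$. Let $x^*$ minimize it. Its value at $x^*$ is at most $F(x^K)$, so (C.2) gives $\|x^*-x^K\|\le\delta$. Finally, for every $x\in X$,

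$$F(x^*)\le F(x)+\varepsilon(\|x-x^K\|-\|x^*-x^K\|)\le F(x)+\varepsilon\|x-x^*\|. \qquad∎$$

### C.3 Proof of Theorem 3.2

Use (3.2) with $\Delta+\tau GD$ in place of $\Delta$, and put $\eta'=\eta/(1+\tau)$. Estimate $\psi(x^0)$ by a sample mean $\hat\psi_0$. In round $k$, use

$$\hat\psi_k(x)=\hat\psi_k+P_N(\psi_x-\psi_{x^k}),\qquad \hat F_k(x)=P_N\ell_x+r(x)+\tau\|\hat\psi_k(x)\|_\infty,$$

and set $\hat\psi_{k+1}=\hat\psi_k(x^{k+1})$. Take all batches of size $O((\kappa^2+G^2\ln(4mK/p))/\eta'^2)$. By the inequalities of Hoeffding and McDiarmid, the following hold with probability at least $1-p$:

- the initial estimate has error at most $\eta'D$ in each component;
- in round $k$, the anchored deviations of $\ell$ and of each component of $\psi$ are at most $\eta'\min\{\rho_k,D\}$.

Define $b_k=\psi(x^k)-\hat\psi_k$ and $F_k=F+\tau\|\psi-b_k\|_\infty$. Then (3.1) holds for $F_0$ at $k=0$, and (C.1) holds with $F_k$ in place of $F$.

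We also have $\|b_{k+1}-b_k\|_\infty\le\eta'\min\{\rho_k,D\}$, so $F_{k+1}$ and $F_k$ differ by at most $\eta\rho_k$ everywhere. Lemma C.1 therefore gives (3.1) for $F_{k+1}$, with slack $(3+2)\eta\rho_k=\gamma\rho_{k+1}$. Conclude as in Section C.2 with $b=b_K$, noting that $\|b\|_\infty\le(K+1)\eta'D\le\varepsilon D/10$.

For the last claim, let $y$ be a point of $X\cap\{\psi=b\}$ nearest to $x^*$. The Ekeland inequality at $y$ gives $\tau\nu\|y-x^*\|\le(G'+\varepsilon)\|y-x^*\|$. Hence $y=x^*$. ∎

### C.4 Proof of Proposition 2.2

Fix the samples and an anchor $\bar x\in X$, and put

$$\mathfrak R=\mathbb E_s\sup_{x\in X(\bar x,\rho)}\sum_is_i\big(\ell(x,\xi_i)-\ell(\bar x,\xi_i)\big).$$

The class of increments contains zero. By symmetrization, the expectation in Assumption 2.2 is therefore at most $4\,\mathbb E\mathfrak R/N$.

**Case 1.** By (T1) and Cauchy–Schwarz, $\mathfrak R\le\sqrt2\rho(\sum_i\|A_{\xi_i}\|_F^2)^{1/2}\le\sqrt2\,G\rho\sqrt N$.

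**Case 3.** The process has sub-Gaussian increments with constant $CG\sqrt N$. Apply (T4). The Gaussian widths of the $\ell_2$ and $\ell_1$ unit balls are at most $\sqrt d$ and $\sqrt{2\ln(2d)}$.

**Case 2.** The Lipschitz bound follows by changing one layer at a time. Write $h_0=a$, $z_l=W_lh_{l-1}$ and $h_l=\sigma(z_l)$. Denote the anchor by $V=(V_1,\dots,V_L)$.

*Step 1: hidden features.* Put $H_l=\mathbb E_s\sup_{W\in X}\|\sum_is_ih_l(W;a_i)\|^2$. For a standard Gaussian vector $\zeta$,

$$\mathbb E_se^{\|\sum_is_ia_i\|^2/(4N)}=\mathbb E_\zeta\mathbb E_se^{\sum_is_i\langle\zeta,a_i\rangle/\sqrt{2N}}\le\mathbb E_\zeta e^{\sum_i\langle\zeta,a_i\rangle^2/(4N)}\le\sqrt2 ,$$

where the last step is Jensen's inequality over $i$. Apply (T3) $l$ times, starting from $\chi(t)=\exp(t_+^2/(4NB^{2l}))$, and then use Jensen's inequality again. This gives

$$H_l\le4(l+\tfrac12)(\ln2)NB^{2l}\le3(l+1)NB^{2l}. \tag{C.3}$$

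*Step 2: sharing a quadratic penalty among neurons.* Let $E_{l,j}$ be row $j$ of $W_l-V_l$. Let $D_{l,j}=z_{l,j}(W)-z_{l,j}(V)$, viewed as a vector over the samples. Then

$$D_{l,j}=\langle E_{l,j},h_{l-1}(W)\rangle+\sum_kV_{l,jk}\big[\sigma(z_{l-1,k}(W))-\sigma(z_{l-1,k}(V))\big]. \tag{C.4}$$

Here and below, sums over $k$ are absent when $l=1$.

Define path weights by $C_{L,1}=1$ and $C_{l-1,k}=\sum_jC_{l,j}|V_{l,jk}|$. Then $\|C_l\|_2\le B^{L-l}$. We only need neurons with $C_{l,j}>0$, because every input that reaches such a neuron through a nonzero anchor weight also has positive path weight. For $\lambda>0$, define

$$\pi_{l,j}(W)=\frac{\lambda\|E_{l,j}\|^2}{C_{l,j}}+\sum_k|V_{l,jk}|\,\pi_{l-1,k}(W),\qquad \mathcal R_{l,j}=\mathcal R(D_{l,j};\pi_{l,j}),$$

with suprema over $W\in X$. Multiplying the first identity by $C_{l,j}$ and summing over $j$ gives a telescoping recursion in $l$. It shows that

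$$\pi_{L,1}(W)\le\lambda\|W-V\|^2. \tag{C.5}$$

*Step 3: recursion.* Split the supremum defining $\mathcal R_{l,j}$ according to (C.4). For the first term, use $\langle E,S\rangle-\lambda\|E\|^2/C\le C\|S\|^2/(4\lambda)$. For the others, use the symmetry of the signs and (T2). We obtain

$$\mathcal R_{l,j}\le\frac{C_{l,j}H_{l-1}}{4\lambda}+\sum_k|V_{l,jk}|\,\mathcal R_{l-1,k}.$$

Multiply by $C_{l,j}$, sum over $j$, and telescope. By (C.3),

$$\mathcal R_{L,1}\le\frac1{4\lambda}\sum_{l=1}^L\|C_l\|_2^2H_{l-1}\le\frac{3L^2B^{2L-2}N}{4\lambda}.$$

Finally, (C.5) and (T2), applied to the outer losses $\varphi_{\xi_i}$, give $\mathfrak R\le\lambda\rho^2+\mathcal R_{L,1}$. Optimizing over $\lambda$ yields $\mathfrak R\le\sqrt3\,LB^{L-1}\rho\sqrt N$, and $4\sqrt3<7$. ∎

### C.5 Proof of Lemma 3.1

*Step 1: the bands.* Let $\Sigma=PA_\xi^\top A_\xi$, $\lambda=2^{-J}$ and

$$B_i=(\Sigma+\lambda I)^{-1/2}A_{\xi_i}^\top A_{\xi_i}(\Sigma+\lambda I)^{-1/2}.$$

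Then $\|B_i\|\le1/\lambda$, $\mathbb EB_1\preceq I$ and $\operatorname{tr}\mathbb EB_1\le1/\lambda$. Apply (T5) with $Z_i=(\mathbb EB_1-B_i)/N_0$, $t=1/2$ and $V=(\mathbb EB_1+ee^\top)/(\lambda N_0)$, where $e$ is any unit vector. The failure probability is at most $4(1+1/\lambda)e^{-\lambda N_0/18}\le0.01$. Outside this event, $\Sigma\preceq2\hat\Sigma+\lambda I$.

Put $\Pi_J=I-\sum_{j<J}\Pi_j$. Since $\operatorname{tr}\hat\Sigma\le1$, we have

$$\Pi_j\Sigma\Pi_j\preceq3\cdot2^{-j}I\quad(j\le J),\qquad \operatorname{rank}\Pi_j\le2^{j+1}\quad(j<J). \tag{C.6}$$

Admissibility gives $\|q_t(\xi)\|\le1$, so each band contributes at most $1+2$ to $\mathbb E\|Y_t\|^2$. Also $\Pi_Jb_t=-\Pi_JPq_t$, whose squared norm is at most $3\cdot2^{-J}$ by (C.6).

*Step 2: the bias in band $j<J$.* Fix a sample $\xi_1\in S_j$ and an independent copy $\xi_1'$. Let $\mathbb P$ be the joint law of the data, $\xi_1'$ and the answers. Let $\mathbb Q$ be the same law when the oracle uses $\xi_1'$ in place of $\xi_1$. The answers have the same marginal law under both. Under $\mathbb Q$ they are independent of $\xi_1$.

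Given the data and the past, the two laws of an answer differ only in band $j$. There they are Gaussian with variance $2^{-j}$ per coordinate and means at most $2/N$ apart. Hence $\mathcal L=d\mathbb P/d\mathbb Q$ satisfies

$$\mathbb E_{\mathbb Q}(\mathcal L-1)^2\le\exp(4T2^j/N^2)-1\le8T2^j/N^2 .$$

Let $u=\Pi_jb_t$, which is a function of the earlier answers, and let $Z=\langle u,q_t(\xi_1)-Pq_t\rangle$. By exchangeability within $S_j$, we have $\mathbb E_{\mathbb P}Z=\mathbb E\|u\|^2$. By independence and (C.6), we have $\mathbb E_{\mathbb Q}Z=0$ and $\mathbb E_{\mathbb Q}Z^2\le3\cdot2^{-j}\mathbb E\|u\|^2$. Cauchy–Schwarz now gives

$$\mathbb E\|u\|^2=\mathbb E_{\mathbb Q}[(\mathcal L-1)Z]\le\Big(\frac{24T}{N^2}\,\mathbb E\|u\|^2\Big)^{1/2}.$$

So $\mathbb E\|\Pi_jb_t\|^2\le24T/N^2$. Summing over the orthogonal bands proves the lemma. ∎

### C.6 Proof of Theorem 3.3

Condition on the event of Lemma 3.1, and put $\varepsilon_1=\varepsilon/10$. Both $\Phi$ and $g$ are $\omega$-weakly convex and $\Lambda$-Lipschitz. Write $\hat x^k=\operatorname{prox}_{\mu\Phi}(z^k)$ and $\hat y^k=\operatorname{prox}_{\mu g}(z^k)$.

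*Step 1: inner accuracy.* Each proximal objective is $\omega$-strongly convex, and its minimizer lies in the projection ball. By Lemma 3.1, the subgradient estimates have second moment at most $M^2=6JG^2+8\Lambda^2$. Their mean-square bias is at most $\beta^2=G^2(24JT/N^2+3\cdot2^{-J})$, where $T=2Kn$.

Let $e_t$ be the mean-square distance of the $t$-th inner iterate from the minimizer, and let $\alpha_t=2/(\omega(t+1))$. Both points are functions of earlier answers. Strong monotonicity and Young's inequality give

$$e_{t+1}\le(1-\omega\alpha_t)e_t+\alpha_t\beta^2/\omega+\alpha_t^2M^2 .$$

Multiplying by $t(t+1)$ and summing yields $e_{n+1}\le(\beta^2+4M^2/n)/\omega^2$.

Choose $n=\lceil128M^2/\varepsilon_1^2\rceil$ and $K=\lceil8\Delta'/(\mu\varepsilon_1^2)\rceil$. Choose $2^J$ and $N$ of the stated orders so that $\beta^2\le\varepsilon_1^2/32$ and $4T2^J\le N^2$. Then

$$\mathbb E\|\bar x^k-\hat x^k\|^2\le\mu^2\varepsilon_1^2/4,\qquad \mathbb E\|\bar y^k-\hat y^k\|^2\le\mu^2\varepsilon_1^2/4. \tag{C.7}$$

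*Step 2: outer descent.* Let $\Psi$ be the Moreau envelope of $\Phi$ minus that of $g$, both with parameter $\mu$. Then

$$u^k:=\nabla\Psi(z^k)=(\hat y^k-\hat x^k)/\mu\in\partial\Phi(\hat x^k)-\partial g(\hat y^k).$$

Both proximal maps are 2-Lipschitz, so $\nabla\Psi$ is $(4/\mu)$-Lipschitz. Put $F_*=\inf_{\mathbb R^d}F$. The definition of the envelopes and the $2G$-Lipschitz continuity of $g$ give

$$\Psi(z^0)\le F_*+\Delta',\qquad \Psi(z^k)\ge\Phi(\hat x^k)-g(\hat x^k)\ge F_*+\tau\|c(\hat x^k)\| .$$

The outer update is a gradient step of size $\mu/4$. By (C.7), its gradient error has mean square at most $\varepsilon_1^2$. Hence

$$\mathbb E\Psi(z^{k+1})\le\mathbb E\Psi(z^k)-\tfrac\mu8\mathbb E\|u^k\|^2+\tfrac\mu8\varepsilon_1^2 .$$

Summing gives $\mathbb E\|u^R\|^2\le2\varepsilon_1^2$ and $\mathbb E\|c(\hat x^R)\|\le3\Delta'/\tau\le1/20$.

*Step 3: the certificate.* By Markov's inequality, outside an event of probability $0.08$ we have

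$$\|u^R\|\le\varepsilon,\qquad \|\bar x^R-\hat x^R\|\le\varepsilon/2,\qquad \|c(\hat x^R)\|\le1 .$$

Then $\|\bar x^R-\hat y^R\|\le\varepsilon/2+\mu\varepsilon\le\varepsilon$. By the chain rule,

$$u^R\in\partial\phi(\hat x^R)+\tau\nabla c(\hat x^R)w-\partial g(\hat y^R)$$

for some subgradient $w$ of the norm at $c(\hat x^R)$. If $c(\hat x^R)\ne0$, Assumption 3.1 would give $\tau\nu\le4G+\varepsilon$, contradicting the choice of $\tau$. So $\hat x^R$ is feasible, and Definition 2.2 holds with $\lambda=\tau w$.

The method uses $N_0+JN$ samples and $O(TJN)$ subgradient evaluations. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.1

**Part 1.** Take $X=\mathbb R$, $\ell(x,\xi)=\xi x$ with $\xi\in\{\pm G\}$, and $r(x)=2G\operatorname{dist}(x,[-1,1])$. If $\mathbb E\xi=\pm2\varepsilon$, the only $\varepsilon$-B-stationary point is $\mp1$. A successful estimator therefore distinguishes the two laws. Their KL divergence is at most $16\varepsilon^2/G^2$, so Pinsker's inequality requires $16N\varepsilon^2/G^2\ge2/9$.

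**Part 2.** Let $U$ be a set of $e^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. The cones $\mathcal K_u=\{x:\langle u,x\rangle>0.9\|x\|\}$ have half-angle below $26^\circ$. Hence unit vectors in different cones are more than $0.1$ apart.

Let $\xi=(\xi_u)_{u\in U}$ have independent Bernoulli coordinates. All have mean $p_u=1/2$, except for a hidden $u^*$ with mean $p^*=1/2+40\varepsilon$. Let $X$ be the unit ball, and set

$$\ell(x,\xi)=-\max\Big\{0.9\|x\|,\ \max_{u:\,\xi_u=1}\langle u,x\rangle\Big\},\qquad r(x)=(0.95+2\varepsilon)\|x\| .$$

Since the cones are disjoint,

$$F(x)=(0.05+2\varepsilon)\|x\|-\sum_up_u(\langle u,x\rangle-0.9\|x\|)_+ .$$

This function is positively homogeneous. We rule out three kinds of points.

- The origin is not $\varepsilon$-B-stationary, because $F(u^*)=-2\varepsilon$.
- At $x\ne0$ outside $\mathcal K_{u^*}$, we have $F(x)\ge2\varepsilon\|x\|$, so the inward slope is at most $-2\varepsilon$.
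- At $x\in\mathcal K_{u^*}$ with $\|x\|<1$, the gradient has norm at least $p^*-(0.05+2\varepsilon+0.9p^*)=2\varepsilon$.

So every $\varepsilon$-B-stationary point is a unit vector in $\mathcal K_{u^*}$, and a successful estimator identifies $u^*$. Each law is within KL divergence $6400\varepsilon^2$ of the uniform law. Fano's inequality gives $6400N\varepsilon^2\ge\frac23\ln|U|-\ln2$. ∎

### D.2 Proof of Proposition 4.1

Let $M=10N^2$, $u_0=N^{-1/4}/2$ and $X=\{(u,v)\in\mathbb R\times\mathbb R^M:\|v\|\le1\}$. Let $\xi=(s,I)$ be uniform on $\{\pm1\}\times\{1,\dots,M\}$, and set

$$\ell(u,v,\xi)=s\,(u+v_I-u_0)_+,\qquad r(u,v)=u^2/2 .$$

Then $F=u^2/2$, so every $\varepsilon$-B-stationary point has $|u|\le\varepsilon$.

With probability at least $0.9$, the sampled indices are distinct and at least $N/3$ of the signs are negative. Take $u=u_0$, and put $v_I=N^{-1/2}$ on the indices with negative signs and $v_I=0$ elsewhere. The empirical objective is then at most $-\frac5{24}N^{-1/2}$.

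If instead $u\le u_0/2$, then $(u+v_I-u_0)_+\le v_I^2/(2u_0)$. The empirical objective is then at least $-N^{-3/4}$, which exceeds $-\frac5{24}N^{-1/2}$ for $N\ge625$. So every empirical minimizer has $u>N^{-1/4}/4$. ∎

### D.3 Proof of Proposition 4.2

Given a graph with $m$ edges and an integer $1\le k\le m$, let $a_v\in\{0,\pm1\}^m$ be the signed incidence vector of vertex $v$. On the unit ball, set

$$F(x)=\theta\|x\|-\sum_v|\langle a_v,x\rangle|=\theta\|x\|-\max_s\langle w_s,x\rangle ,$$

where $w_s=\sum_vs_va_v$ and $\|w_s\|=2\sqrt{\operatorname{cut}(s)}$. After scaling, the sum is an expectation over a uniform vertex. Choose $\varepsilon=1/(8m)$ and a rational $\theta\in[2\sqrt{k-1}+2\varepsilon,\ 2\sqrt k-2\varepsilon]$.

If every cut has size below $k$, then $F\ge2\varepsilon\|\cdot\|$, and the origin is the only $\varepsilon$-B-stationary point.

Otherwise the origin is not $\varepsilon$-B-stationary. Neither is any $x$ with $0<\|x\|<1$, since an active smooth majorant of $F$ has gradient norm at least $|\theta-\|w_s\||\ge2\varepsilon$ there. So all $\varepsilon$-B-stationary points are unit vectors. Locating one within $1/3$ therefore decides Max-Cut. ∎
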